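\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eqdef}{\mathrel{\stackrel{\scriptscriptstyle\mathrm{def}}{=}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rk}{\operatorname{rk}_{\pm}}
\newcommand{\PCE}{P_{\mathrm{CE}}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reliable Cross-Entropy Training of Certifiable Boolean Reasoners
Costs the Square Root of the Sign-Rank}
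\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certifiable reasoning model is a smoothly parameterized distribution over
Boolean circuits. Li, Kratsios, Ghoukasian and Zvigelsky showed that such
models can \emph{represent} every Boolean function on $B$ bits, and every
$\mathcal{O}(\log B)$-junta with polynomially many parameters. We determine
how many parameters are needed to \emph{train} one reliably on a class $\F$.
Here ``reliably'' means that, for every target in $\F$ and every input
distribution, gradient flow drives the loss to zero from almost every
initialization.

For the cross-entropy loss, the minimum over all $C^2$ models lies between
$\sqrt{2d}-3/2$ and $\sqrt{2d}+5$, where $d$ is the sign-rank of $\F$. Below
this range, every point of an open dense set of parameters is a stable spurious
local minimum for some correctly labelled data. It follows that reliable
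training takes $B^{\Theta(\log B)}$ parameters for $\Theta(\log B)$-juntas, and
$2^{(B+1)/2}+\mathcal{O}(1)$ parameters for all Boolean functions. If the loss
is instead the expected error of the sampled circuit, then two parameters,
ranging over the open unit disc, suffice for every class. Both upper bounds use
purpose-built models and count only trainable parameters; neither bounds the
running time.
\end{abstract}

\section{Introduction}
\label{s:Intro}

One way to guarantee that a learned model reasons is to build it out of logic
gates. Differentiable logic gate networks~\cite{petersen} do so by placing a
trainable distribution on each gate. The Stochastic Boolean Circuit (SBC) of
Li, Kratsios, Ghoukasian and Zvigelsky~\cite{li} randomizes the wiring as well,
and each of its samples is a Boolean circuit which can be inspected. These
authors ask four things of a reasoning model, which we paraphrase as follows.
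\begin{enumerate}
\item[(i)] \textbf{Certifiability:} every parameter value defines a
distribution over Boolean circuits.
\item[(ii)] \textbf{Universality:} every Boolean function can be sampled with
probability close to one.
\item[(iii)] \textbf{Efficiency:} sparse targets, such as
$\mathcal{O}(\log B)$-juntas, need few parameters.
\item[(iv)] \textbf{Trainability:} good parameters are reliably found by
training.
\end{enumerate}
They address (i)--(iii) with theorems and (iv) with experiments on the
cross-entropy loss. Their motivation, however, is the gap between networks that
exist and networks that training produces, and only (iv) concerns that gap.

Spurious local minima are known for many particular
architectures~\cite{safran,liang,ding,christof}. Such results leave open whether
a better architecture would avoid them. Counting arguments do not decide this,
since very few real parameters can encode any finite class.
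Yarotsky~\cite{yarotsky} even constructed two-parameter models on which gradient
flow learns most high-dimensional targets. We therefore ask the following.
\begin{tcolorbox}
Given a class of Boolean functions, what is the least number of parameters of
\emph{any} certifiable model on which gradient flow fits \emph{all} data
labelled by the class, from \emph{almost every} initialization?
\end{tcolorbox}

\subsection{Contribution}

For the cross-entropy loss we answer this question, for every class, up to an
additive constant. The answer is $\sqrt{2d}+\mathcal{O}(1)$, where $d$ is the
sign-rank of the class (Theorem~\ref{thm:main}). Since $d$ is the least number
of features with which logistic regression fits the class, nonlinear
parameterization yields a quadratic saving and no more.

The lower bound (Theorem~\ref{thm:traps}) applies to every $C^2$ model, and to
the square loss as well. It shows that (iii) is incompatible with this form of
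(iv). No model with $\mathcal{O}(B)$ parameters trains reliably on $5$-juntas
under cross-entropy, and none with polynomially many does so on
$\Theta(\log B)$-juntas (Corollary~\ref{cor:juntas}). The upper bound
(Theorem~\ref{thm:upper}) is the harder half. It is attained by a real-analytic
model on all of $\R^P$ whose loss has no local minima for any data labelled by
the class, although $P$ can be far smaller than the VC dimension.

A distribution over circuits has a second natural loss, the expected error of
the sampled circuit. For this loss the answer is exactly two, for every class
with at least three members, provided the parameter set may be any open set
(Theorem~\ref{thm:two}). The same two-parameter model minimizes every cost
function on a prescribed finite list of circuits.

These results concern the number of trainable parameters under a worst-case
notion of success. The lower bound chooses the input distribution adversarially.
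It yields an open set of failing initializations but does not estimate its
probability. It thus contradicts neither the experiments of~\cite{li} on
uniformly weighted truth tables, nor the distribution-free learning results
of~\cite{barzilai,chen}, which allow a small error or failure probability. The
models in our upper bounds are not SBCs, and we do not claim that they are
computationally efficient.

\subsection{Organization of Paper}

Section~\ref{s:Prelim} defines certifiable models and reliable training.
Section~\ref{s:Model} constructs our two models and states the properties of
their components. Section~\ref{s:Theory} gives the main results. The proofs are
in Appendix~\ref{s:Proofs}, and Appendix~\ref{s:Related} discusses the closest
earlier work and the origins of our methods.

\section{Preliminaries}
\label{s:Prelim}

\subsection{Setting and Notation}

Let $\X\eqdef\{0,1\}^B$. A \emph{class} $\F$ is a non-empty set of functions
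$f:\X\to\{0,1\}$, and $\chi_f\eqdef 2f-1$. We write $\Delta_M$ for the
probability simplex in $\R^M$, $e_i$ for the standard basis vectors,
$\T^k\eqdef(\R/2\pi\mathbb{Z})^k$ for the torus, and $\Disc$ for the open unit
disc in $\mathbb{C}=\R^2$. The Euclidean norm is $|\cdot|$, the operator norm is
$\|\cdot\|$, and $\sigma(z)\eqdef1/(1+e^{-z})$. ``Almost every'' refers to
Lebesgue measure. A \emph{strict saddle} is a critical point at which the
Hessian has a negative eigenvalue.

\subsection{Certifiable Models and Sign-Rank}

As in~\cite{li}, a \emph{circuit} is built from literals and Boolean gates of
fan-in $2$ and fan-out $1$. Every Boolean function is computed by such a
circuit. An \emph{$S$-junta} is a function of at most $S$ of the input bits.

\begin{definition}[Certifiable Model]
A \emph{certifiable model with $P\ge1$ parameters} consists of a non-empty open
set $\Theta\subseteq\R^P$, circuits $C_1,\dots,C_M$, and a $C^2$ map
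$\mu:\Theta\to\Delta_M$ whose \emph{mean}
\[
p_\theta(x)\eqdef\sum_{i=1}^M\mu_i(\theta)\,C_i(x)
\]
lies in $(0,1)$ for all $\theta\in\Theta$ and $x\in\X$.
\end{definition}

The mean of an SBC is real-analytic and lies in $(0,1)$, because its output gate
equals each constant gate with positive probability. Conversely, \emph{every}
$C^2$ map $p:\Theta\to(0,1)^{\X}$ is the mean of an equally smooth certifiable
model: draw the entries of a truth table independently with biases
$p_\theta(x)$, and return a circuit for that table. We may therefore specify a
model by its mean, and our lower bound covers ordinary neural classifiers too.

\begin{definition}[Sign-Rank]
The \emph{sign-rank} $\rk(\F)$ is the least $d\ge1$ for which there are a map
$\phi:\X\to\R^d$ and vectors $w_f\in\R^d$ with
$\chi_f(x)\ip{w_f}{\phi(x)}>0$ for all $f\in\F$ and $x\in\X$.
\end{definition}

Since $\X$ and $\F$ are finite, we can rescale so that, for some $\gamma>0$,
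\begin{equation}
\label{eq:margin}
|\phi(x)|\le1,\qquad |w_f|=1,\qquad \chi_f(x)\ip{w_f}{\phi(x)}\ge\gamma
\qquad(f\in\F,\ x\in\X).
\end{equation}

\subsection{A Criterion for Reliable Training}

A \emph{task} in $\F$ is a pair $(f,\mathcal D)$ of a target $f\in\F$ and a
probability distribution $\mathcal D$ on $\X$. The sampled circuit is correct at
$x$ with probability $q_\theta(x)\eqdef1-f(x)+\chi_f(x)p_\theta(x)$. A loss
$\ell:(0,1)\to(0,\infty)$ gives the objective
\begin{equation}
\label{eq:loss}
L(\theta)\eqdef\sum_{x\in\X}\mathcal D(x)\,\ell\big(q_\theta(x)\big).
\end{equation}
The \emph{cross-entropy} is $\ell(q)=-\log q$, and the \emph{sampled error} is
$\ell(q)=1-q$. We call $\ell$ \emph{curved} if it is $C^2$ with $\ell'<0$ and
$\ell''>0$. The cross-entropy is curved, as is $(1-q)^\alpha$ for every
$\alpha>1$. The sampled error is not.

\begin{definition}[Reliable Training]
\label{def:reliable}
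A model \emph{trains reliably} on $\F$ under $\ell$ if the following holds for
every task in $\F$. For almost every $\theta(0)\in\Theta$, the maximal solution
$\theta:[0,T)\to\Theta$ of $\dot\theta=-\nabla L(\theta)$ satisfies
$L(\theta(\tau))\to0$ as $\tau\uparrow T$. We write $\PCE(\F)$ and $\Perr(\F)$
for the least number of parameters of such a model under the cross-entropy and
the sampled error, respectively.
\end{definition}

For these two losses, $L\to0$ means that the sampled circuit agrees with $f$ on
the whole support of $\mathcal D$ with probability tending to one. When
$\mathcal D$ has full support, this is the conclusion of the universality
theorem of~\cite{li}, now reached by training.

\section{The Lacunary Model and the Harmonic Sampler}
\label{s:Model}

Both models use the fact that a non-constant harmonic function has no local
minimum. Each must also prevent trajectories from leaving every compact set
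while the loss remains suboptimal.

\subsection{Model Components: Waves at Lacunary Scales}

Fix a class $\F$ of sign-rank $d$ and put $k\eqdef\lfloor\sqrt{2d}\rfloor+4$, so
that $k(k-3)/2>d$. Let $\mathcal E$ be the span of the functions
$\cos(v_l\pm v_{l'})$ and $\sin(v_l\pm v_{l'})$ on $\T^k$, for $l<l'$. Each
$a\in\mathcal E$ satisfies $\Delta a=-2a$. Let $\mathcal G$ be the space of
functions of $(v,s)\in\T^k\times[0,\infty)$ that are polynomials of degree at
most $2d+1$ in $\cos v_1,\sin v_1,\dots,\cos v_k,\sin v_k,e^{-s}$. Given
$a_0,a_1\in\mathcal E^d$ and $g_0,g_1\in\mathcal G^d$, define the $\R^d$-valued
\emph{waves}
\[
A_i(v,s)\eqdef e^{-\sqrt2\,s}\big(a_i(v)+g_i(v,s)\big),\qquad i\in\{0,1\}.
\]

\begin{proposition}[Generic Waves]
\label{prop:waves}
There are $a_0,a_1,g_0,g_1$ and $c_0>0$ such that the following hold for every
unit vector $r\in\R^d$ and each $i\in\{0,1\}$.
\begin{enumerate}
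\item[(i)] \textbf{No Cancellation:} for all $v,v'\in\T^k$ and
$\alpha,\beta\ge0$,
\[
\big\|\alpha\nabla^2\ip{r}{a_0}(v)+\beta\nabla^2\ip{r}{a_1}(v')\big\|
\ge c_0(\alpha+\beta).
\]
\item[(ii)] \textbf{Near-Harmonicity:}
$\|\nabla^2\ip{r}{e^{-\sqrt2 s}g_i}\|\le\frac{c_0}{4k}e^{-\sqrt2 s}$ on
$\T^k\times[0,\infty)$.
\item[(iii)] \textbf{Few Critical Points per Level:} neither the function
$\ip{r}{A_i}$ on $\T^k\times(0,\infty)$, nor its restriction to
$\T^k\times\{1\}$, has $d+1$ distinct critical points with a common value.
\end{enumerate}
\end{proposition}

Fix such waves, and read the index of $A_j$ and $a_j$ modulo $2$.

\begin{definition}[The Lacunary Model]
Fix an integer $\Lambda\ge4$, a number $\varepsilon>0$, and $\phi$ as
in~\eqref{eq:margin}. For $u\in\R^k$ and $y\in(-1,1)$ let
\begin{equation}
\label{eq:series}
W(u,y)\eqdef\sum_{j=0}^\infty
\Big[A_j\big(\Lambda^ju,\Lambda^j(1-y)\big)
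+A_j\big(\Lambda^ju,\Lambda^j(1+y)\big)\Big].
\end{equation}
The \emph{lacunary model} has parameters $\theta=(u,t)\in\R^{k+1}$ and mean
\[
p_\theta(x)\eqdef\sigma\big(\varepsilon\ip{W(u,\tanh t)}{\phi(x)}\big).
\]
\end{definition}

As $|t|$ grows, waves of higher and higher frequency switch on.

\subsection{Model Components: A Tournament on the Circle}

Fix circuits $C_1,\dots,C_M$ with $M\ge2$. Let $(\alpha_j,\beta_j)_{j\ge1}$ run
cyclically through the $\binom M2$ pairs of distinct indices. Let
$H_\theta(\zeta)\eqdef(1-|\theta|^2)/|\zeta-\theta|^2$ be the Poisson kernel,
and let $d\zeta$ be normalized arc length on the unit circle.

We choose integers $N_0=1,N_1,N_2,\dots$ recursively. The set $Z_j$ of $N_j$-th
roots of unity cuts the circle into \emph{level-$j$ arcs}. Given $N_j$, put
\[
\rho_j\eqdef\exp(-2^jN_j^2),\qquad h_j\eqdef4^{-j-1}\rho_j^2 .
\]
Then let $N_{j+1}$ be an even multiple of $N_j$ so large that, whenever
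$|\theta|=1-h_j$, the kernel $H_\theta$ varies by at most $4^{-j}/2$ on the
union of any two adjacent level-$(j+1)$ arcs.

Let $\epsilon_j$ equal $+1$ and $-1$ alternately on consecutive level-$j$ arcs.
Define functions from the circle to $\Delta_M$ by $m_0\equiv(1/M,\dots,1/M)$ and
\begin{equation}
\label{eq:martingale}
m_j\eqdef m_{j-1}+\tfrac12\,\epsilon_j\,
\min\big\{(m_{j-1})_{\alpha_j},(m_{j-1})_{\beta_j}\big\}\,
(e_{\alpha_j}-e_{\beta_j}).
\end{equation}
Round $j$ moves mass between two circuits, and the level-$j$ arc determines the
direction. The sequence $(m_j)$ is a bounded martingale. It thus has an almost
everywhere limit $m_\infty$, whose average over each level-$j$ arc is the value
of $m_j$ there.

\begin{definition}[The Harmonic Sampler]
The \emph{harmonic sampler} on $C_1,\dots,C_M$ is the real-analytic map
$\mu:\Disc\to\Delta_M$ given by
$\mu(\theta)\eqdef\int H_\theta(\zeta)\,m_\infty(\zeta)\,d\zeta$.
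\end{definition}

Each coordinate of $m_\infty$ has mean $1/M$, so each coordinate of $\mu$ is
positive.

\subsection{Explaining Each Component}

First, a descending path cannot cross a wave without losing a definite amount of
height.

\begin{proposition}[Every Wave Forces Progress]
\label{prop:progress}
There is an $\eta>0$, depending only on $A_0$ and $A_1$, with the following
property. Let $i\in\{0,1\}$, let $r$ be a unit vector, let $v_0\in\R^k$, and put
$Q\eqdef\{(v,s):|v-v_0|\le\frac12,\ |s-1|\le\frac12\}$. Suppose that
$G\in C^1(Q)$ satisfies $|\nabla G-\nabla\ip{r}{A_i}|\le\eta$ on $Q$. If a $C^1$
path in $Q$ from $(v_0,1)$ to $\partial Q$ satisfies
\begin{equation}
\label{eq:descent}
-\frac{dG}{d\tau}\ge
\max\Big\{\tfrac16|\nabla G|\,|\dot s|,\ |\nabla_vG|\,|\dot v|\Big\},
\end{equation}
then $G$ decreases by at least $\eta$ along it.
\end{proposition}

Second, every linear functional of $W$ curves downward in some direction, by an
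amount that dominates the squared Jacobian of $W$. For $j\ge1$, we define the
\emph{scale-$j$ coordinates} by $v=\Lambda^ju$ and $s=\Lambda^j(1-|y|)$. The
\emph{scale-$j$ slabs} are the two regions where $|s-1|\le\frac12$.

\begin{proposition}[Curvature and Separation of Scales]
\label{prop:series}
The map $W$ is real-analytic and $2\pi$-periodic in each coordinate of $u$. If
$\Lambda$ is large enough, then:
\begin{enumerate}
\item[(i)] there is a $c_1>0$ such that
$\lambda_{\min}\big(\nabla^2\ip{r}{W}\big)\le-c_1\big(1+\|DW\|^2\big)$ at every
$(u,y)$ and for every unit vector $r$;
\item[(ii)] for every $j\ge1$ we have $\|D_{v,s}W-DA_j\|\le\eta/2$ on the
scale-$j$ slabs, where the derivatives are taken in scale-$j$ coordinates.
\end{enumerate}
\end{proposition}

Third, at distance $h_j$ from the circle, the harmonic sampler reports the state
of the tournament after round $j$.

\begin{proposition}[The Sampler Follows the Tournament]
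\label{prop:track}
If $|\theta|=1-h_j$ and $\operatorname{dist}(\theta,Z_j)\ge\rho_j$, then
$\|\mu(\theta)-m_j(\theta/|\theta|)\|_1\le2\cdot4^{-j}$.
\end{proposition}

\section{Main Results}
\label{s:Theory}

\begin{theorem}[The Cost of Reliable Cross-Entropy Training]
\label{thm:main}
For every $B\ge1$ and every class $\F$ of Boolean functions on $B$ bits,
\[
\sqrt{2\rk(\F)}-\tfrac32\;<\;\PCE(\F)\;\le\;\sqrt{2\rk(\F)}+5 .
\]
The same bounds hold if models must be real-analytic with $\Theta=\R^P$.
\end{theorem}

Each half has a more precise form. Put $n(P)\eqdef P(P+3)/2$, the number of
first and second partial derivatives of a function of $P$ variables.

\begin{theorem}[Every Generic Parameter Is a Trap]
\label{thm:traps}
Fix a certifiable model with $P$ parameters and a curved loss. There is an open
dense set $\Theta_{\mathrm{reg}}\subseteq\Theta$ with the following property.
For each $\theta^\star\in\Theta_{\mathrm{reg}}$ there is a set
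$\mathcal H(\theta^\star)$ of Boolean functions, either empty or of sign-rank at
most $n(P)$, such that every Boolean function $f\notin\mathcal H(\theta^\star)$
admits a distribution $\mathcal D$ on at most $n(P)+1$ inputs for which:
\begin{enumerate}
\item[(i)] $\theta^\star$ is a local minimum of the objective~\eqref{eq:loss};
\item[(ii)] gradient flow started in some neighbourhood of $\theta^\star$ exists
for all time and always has loss at least $L(\theta^\star)>0$.
\end{enumerate}
In particular, if $n(P)<\rk(\F)$, then $f$ can always be taken in $\F$, and the
model does not train reliably on $\F$.
\end{theorem}

All labels in this theorem are correct; only the choice and weighting of the
inputs are adversarial. For a ReLU network with outputs in $(0,1)$, the theorem
applies on any open set where the network is $C^2$ in its parameters.

\begin{theorem}[Reliable Training at the Threshold]
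\label{thm:upper}
Let $\F$ have sign-rank $d$. For $\Lambda$ large enough and then $\varepsilon$
small enough, both depending only on $\F$, the lacunary model is real-analytic,
has $\lfloor\sqrt{2d}\rfloor+5$ parameters, and satisfies the following under
the cross-entropy loss of every task in $\F$.
\begin{enumerate}
\item[(i)] Every critical point is a strict saddle.
\item[(ii)] Every gradient flow trajectory exists for all time, and either
converges to a strict saddle or has loss tending to zero.
\item[(iii)] The loss tends to zero from almost every initialization.
\end{enumerate}
\end{theorem}

\subsection{Efficient Reasoning}

By~\cite{li}, polynomially many parameters suffice to represent all
$\mathcal{O}(\log B)$-juntas. Training on them reliably under cross-entropy is
superpolynomially more expensive, for every architecture.

\begin{corollary}[Juntas, Parities and Universal Training]
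\label{cor:juntas}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\F$ be the class of $S$-juntas and
$V\eqdef\sum_{i\le S}\binom Bi$. Then
\[
\sqrt2\,V^{1/4}-\tfrac32<\PCE(\F)\le\sqrt{2V}+5 .
\]
Thus $\PCE(\F)=\Omega(B^{5/4})$ for $S=5$, and $\PCE(\F)=B^{\Theta(\log B)}$ for
$S=\lceil C\log B\rceil$ with $C>0$ fixed.
\item[(ii)] If $\F$ contains all $2^B$ parities, then
$\PCE(\F)>2^{(B+2)/4}-\frac32$.
\item[(iii)] If $\F$ consists of all Boolean functions, then
$-\frac32<\PCE(\F)-2^{(B+1)/2}\le5$.
\item[(iv)] In Theorem~\ref{thm:traps}, fix
$\theta^\star\in\Theta_{\mathrm{reg}}$ and $\delta>0$. For all but at most
$n(P)^2+1/(4\delta^2)$ parities $f$, we have $f\notin\mathcal H(\theta^\star)$,
and the circuit sampled at $\theta^\star$ disagrees with $f$ on a uniform input
with probability at least $\frac12-\delta$.
\end{enumerate}
\end{corollary}

\subsection{Charging the Loss to the Sampled Circuit}

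Theorem~\ref{thm:traps} covers the loss $(1-q)^\alpha$ for every $\alpha>1$. At
$\alpha=1$ the objective is linear in the distribution of the circuit, and the
dependence on sign-rank disappears.

\begin{theorem}[Two Parameters Suffice for the Sampled Error]
\label{thm:two}
Let $\mu$ be the harmonic sampler on any circuits $C_1,\dots,C_M$, with $M\ge2$.
For every cost vector $c\in\R^M$ and almost every $\theta(0)\in\Disc$, the
maximal gradient flow trajectory $\theta:[0,T)\to\Disc$ of $\ip{c}{\mu}$
satisfies
\[
\lim_{\tau\uparrow T}\ \ip{c}{\mu(\theta(\tau))}=\min_i c_i .
\]
Consequently $\Perr(\F)\le2$ for every class $\F$, with equality if $|\F|\ge3$.
\end{theorem}

Here $T$ may be finite. The sampler does not depend on $c$. For instance, the
list may consist of all circuits of size at most a given bound, and $c_i$ may be
the error of $C_i$ on arbitrary noisy data plus a penalty for its size.

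\section{Conclusion}

Under cross-entropy, the number of parameters needed to train a certifiable
model on every task in a class, from almost every initialization, is
$\sqrt{2d}+\mathcal{O}(1)$ for a class of sign-rank $d$
(Theorem~\ref{thm:main}). A convergence guarantee for polynomial-size SBCs on
$\Theta(\log B)$-juntas must therefore restrict the data, restrict the
initialization, allow failure with positive probability, or depart from
gradient flow on a curved loss. Theorem~\ref{thm:two} shows that the last option
removes the obstruction, at least for a purpose-built model.

\subsection*{Future work}

The main question left open is whether the conclusion of Theorem~\ref{thm:two},
for circuits of a given size, can be reached with polynomially many parameters,
polynomial sampling time and polynomial precision. It would also be useful to
estimate how often a randomly initialized SBC is trapped on a fixed task.

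\appendix

\section{Proofs}
\label{s:Proofs}

Besides textbook analysis, we use three published results.
\begin{enumerate}
\item[(F1)] \emph{Forster}~\cite{forster}. Every real matrix with the same
strict signs as $\Sigma\in\{\pm1\}^{N\times N'}$ has rank at least
$\sqrt{NN'}/\|\Sigma\|$.
\item[(F2)] \emph{{\L}ojasiewicz}~\cite{loj}. A forward gradient trajectory of a
real-analytic function that stays in a compact set has finite length and
converges to a critical point. The result is local, so it also holds on the flat
cylinder $\T^k\times\R$.
\item[(F3)] \emph{Lee et al.}~\cite[Theorem~2]{lee}. Let $\psi:\R^P\to\R^P$ be
$C^1$ with everywhere invertible differential. The points whose iterates
converge to a fixed point where $D\psi$ has an eigenvalue of modulus greater
than $1$ form a null set.
\end{enumerate}

\subsection{Construction of Traps}

\begin{proof}[Proof of Theorem~\ref{thm:traps}]
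\textbf{Step 1: Regular parameters.}
For non-empty $Y\subseteq\X$ let $z_Y(\theta)\eqdef(p_\theta(x))_{x\in Y}$. The
rank of $Dz_Y$ is bounded and lower semicontinuous. In any non-empty open set,
it is therefore constant near a point where it attains its maximum over that
set. Hence it is locally constant on an open dense set. Let
$\Theta_{\mathrm{reg}}$ be the intersection of these finitely many sets.

\smallskip\noindent
\textbf{Step 2: Data that cancel two derivatives.}
Fix $\theta^\star\in\Theta_{\mathrm{reg}}$ and define the features
\[
\mathcal J(x)\eqdef
\big(\nabla_\theta p_\theta(x),\nabla^2_\theta p_\theta(x)\big)
\big|_{\theta=\theta^\star}\in\R^{n(P)} .
\]
Let $\mathcal H(\theta^\star)$ be the set of those $f$ for which some $w$
satisfies $\chi_f(x)\ip{w}{\mathcal J(x)}>0$ for all $x$. This set is empty or
has sign-rank at most $n(P)$.

Let $f\notin\mathcal H(\theta^\star)$. By the separation theorem, $0$ lies in
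the convex hull of the vectors $\chi_f(x)\mathcal J(x)$. By Carath\'eodory's
theorem, there are a non-empty set $Y$ of at most $n(P)+1$ inputs and weights
$\nu(x)>0$ with
\begin{equation}
\label{eq:cancel}
\sum_{x\in Y}\nu(x)\chi_f(x)\mathcal J(x)=0 .
\end{equation}
Let $\mathcal D$ be supported on $Y$, with $\mathcal D(x)$ proportional to
$\nu(x)/|\ell'(q_{\theta^\star}(x))|$. We have
$\nabla q_\theta(x)=\chi_f(x)\nabla p_\theta(x)$, and likewise for second
derivatives. So~\eqref{eq:cancel} removes all terms containing $\ell'$ from the
first two derivatives of $L$ at $\theta^\star$, leaving
\[
\nabla L(\theta^\star)=0,\qquad
\nabla^2L(\theta^\star)=\sum_{x\in Y}\mathcal D(x)\,
\ell''\big(q_{\theta^\star}(x)\big)\,
\nabla p_{\theta^\star}(x)\nabla p_{\theta^\star}(x)^{\top}.
\]
Since $\ell''>0$, this Hessian is positive semidefinite and has the same rank
$R$ as $Dz_Y(\theta^\star)$.

\smallskip\noindent
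\textbf{Step 3: The critical point is a local minimum.}
If $R=0$, then $L$ is constant near $\theta^\star$ and both claims hold.
Otherwise, the constant rank theorem gives $C^2$ coordinates
$(\alpha,\beta)\in\R^R\times\R^{P-R}$, centred at $\theta^\star$, in which $z_Y$
depends only on $\alpha$. Thus $L=\Psi(\alpha)$ for a $C^2$ function $\Psi$.
A change of coordinates preserves the rank and signature of the Hessian at a
critical point. Hence $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)$ is positive
definite. On a small closed ball $U\subset\Theta$ around $\theta^\star$, we
therefore have
\[
0\le L-L(\theta^\star)\le C^2|\nabla L|^2
\]
for some constant $C>0$. This proves (i).

\smallskip\noindent
\textbf{Step 4: Stability.}
A point of $U$ with $L=L(\theta^\star)$ has $\alpha=0$ and is stationary. At the
other points of $U$, gradient flow satisfies
\[
-\frac{d}{d\tau}\sqrt{L-L(\theta^\star)}
=\frac{|\nabla L|^2}{2\sqrt{L-L(\theta^\star)}}\ge\frac{|\dot\theta|}{2C}.
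\]
Before leaving $U$, a trajectory thus has length at most
$2C\sqrt{L(\theta(0))-L(\theta^\star)}$. If $\theta(0)$ is close enough to
$\theta^\star$, it never leaves $U$. This proves (ii).

Finally, if $n(P)<\rk(\F)$, then $\F\not\subseteq\mathcal H(\theta^\star)$, and
(ii) gives a task in $\F$ with an open set of failing initializations.
\end{proof}

\begin{remark}[Finite Training Lists]
A small change of the weights on $Y$ changes $\Psi$ only slightly in $C^2$. A
nondegenerate local minimum of $\Psi$ then persists near $0$, and Step 4 applies
to it. The weights can thus be taken rational. Hence Theorem~\ref{thm:main} also
holds when tasks are finite lists of examples with repetitions.
\end{remark}

\subsection{Construction of the Waves}

We use the following standard form of general position.

\begin{lemma}
\label{lem:generic}
Let $\mathcal Z$ be a smooth manifold of dimension less than $N$, and let
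$\mathcal V$ be a finite-dimensional vector space. Let
$\Xi:\mathcal Z\times\mathcal V\to\R^N$ be smooth, with $\Xi(z,\cdot)$ affine
and surjective for every $z$. Then $\Xi(\cdot,g)$ has no zero for almost every
$g\in\mathcal V$.
\end{lemma}

\begin{proof}
The map $\Xi$ is a submersion. Its zero set is thus a manifold of dimension
$\dim\mathcal Z+\dim\mathcal V-N<\dim\mathcal V$, whose projection to
$\mathcal V$ is null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:waves}]
\textbf{Step 1: Choice of $a_0$ and $a_1$.}
For $\xi=e_l\pm e_{l'}$ and $v\in\T^k$, the function
$\cos\ip{\xi}{\,\cdot-v}$ belongs to $\mathcal E$ and has Hessian
$-\xi\xi^\top$ at $v$. Differences of these matrices give all off-diagonal
symmetric matrices. Their sums give the matrices
$e_le_l^\top+e_{l'}e_{l'}^\top$, which span the diagonal ones because $k\ge3$.
So $a\mapsto\nabla^2a(v)$ maps $\mathcal E$ onto the symmetric $k\times k$
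matrices.

Apply Lemma~\ref{lem:generic} with
$\mathcal V=\mathcal E^d\times\mathcal E^d$ to
\[
\Xi\big((r,v,v',\alpha),(a_0,a_1)\big)\eqdef
\alpha\nabla^2\ip{r}{a_0}(v)+(1-\alpha)\nabla^2\ip{r}{a_1}(v'),
\]
where $r$ is a unit vector and $\alpha\in\R$. Here $\dim\mathcal Z=d+2k$, which
is less than $N=k(k+1)/2$ because $k(k-3)/2>d$. So some $(a_0,a_1)$ makes $\Xi$
nowhere zero. Restricting to $\alpha\in[0,1]$, we obtain (i) by compactness and
homogeneity.

\smallskip\noindent
\textbf{Step 2: Choice of $g_0$ and $g_1$.}
Polynomials of degree at most $2d+1$ take arbitrary values and gradients at any
$d+1$ distinct points $X_0,\dots,X_d$ of a Euclidean space. Indeed, an affine
function times $\prod_{l'\ne l}|X-X_{l'}|^2$ can have any value and gradient at
$X_l$, and has zero value and gradient at the other points. The map
$(v,s)\mapsto(\cos v_1,\sin v_1,\dots,\cos v_k,\sin v_k,e^{-s})$ is an injective
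immersion. So the functions in $e^{-\sqrt2s}\mathcal G$ also take arbitrary
values and gradients at any $d+1$ distinct points.

Let $\mathcal M$ be $\T^k\times(0,\infty)$ or $\T^k\times\{1\}$, and put
$m=\dim\mathcal M$. Let a point of $\mathcal Z$ consist of a unit vector $r$ and
distinct points $z_0,\dots,z_d\in\mathcal M$. Let $\Xi$ list the gradients of
$\ip{r}{A_i}|_{\mathcal M}$ at $z_0,\dots,z_d$, together with the $d$
differences $\ip{r}{A_i(z_l)-A_i(z_0)}$. Then
\[
\dim\mathcal Z=d-1+(d+1)m<d+(d+1)m=N,
\]
and $\Xi$ is affine and surjective in $g_i\in\mathcal G^d$. By
Lemma~\ref{lem:generic}, (iii) holds for almost every $g_i$. The functions in
$\mathcal G$ are bounded, as are their derivatives, so (ii) holds for all $g_i$
near $0$. We choose $g_i$ with both properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:progress}]
Suppose that there are counterexamples with $\eta=\eta_n\to0$. By periodicity,
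we may assume that their centres are bounded. After passing to a subsequence,
$i$ is fixed, the centres converge, the unit vectors $r_n$ converge to some $r$,
and the maximum of $|s-1|$ over the $n$-th path converges to some
$\omega\in[0,\frac12]$.

The function $G_n$ is monotone on the $n$-th path and drops by less than
$\eta_n$. The difference $G_n-\ip{r_n}{A_i}$ is $\eta_n$-Lipschitz on the convex
set $Q$, which has diameter $\sqrt2$. Hence $\ip{r_n}{A_i}$ varies by at most
$3\eta_n$ on the path. It follows that $\ip{r}{A_i}$ takes a common value at the
limits of any convergent sequences of path points.

\smallskip\noindent
\textbf{Case 1: $\omega>0$.}
Fix $d+1$ disjoint closed intervals in $(0,\omega)$ of a common length
$\delta>0$. For large $n$, the quantity $|s-1|$ crosses each of them. By the
first bound in~\eqref{eq:descent}, each crossing contains a point where
$|\nabla G_n|\le6\eta_n/\delta$. Along a subsequence, these points converge to
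$d+1$ critical points of $\ip{r}{A_i}$ with a common value. They are distinct
because the intervals are disjoint. This contradicts
Proposition~\ref{prop:waves}(iii).

\smallskip\noindent
\textbf{Case 2: $\omega=0$.}
For large $n$, the path ends at a point with $|v-v_0|=\frac12$. Fix $d+1$
disjoint closed intervals in $(0,\frac12)$ of a common length $\delta>0$. The
quantity $|v-v_0|$ crosses each of them. By the second bound
in~\eqref{eq:descent}, each crossing contains a point where
$|\nabla_vG_n|\le\eta_n/\delta$. Subsequential limits of these points lie on
$s=1$ and are distinct in $\T^k$. They are critical for the restriction of
$\ip{r}{A_i}$ to $\T^k\times\{1\}$ and have a common value. This again
contradicts Proposition~\ref{prop:waves}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:series}]
\textbf{Step 1: Analyticity.}
Each $A_i$ is a finite linear combination of functions
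$\exp(\mathrm{i}\ip{\xi}{v}-\kappa s)$ with $\xi\in\mathbb{Z}^k$ and
$\kappa\ge\sqrt2$. Let $R$ bound the norms of these $\xi$. The
series~\eqref{eq:series} converges locally uniformly on the complex domain
$R\,|\operatorname{Im}u|<1-|\operatorname{Re}y|$. So $W$ is real-analytic and
may be differentiated termwise. It is periodic because $\Lambda$ is an integer.
We also record that $\|DA_i(v,s)\|\le Ce^{-\sqrt2s}$, with $C$ independent of
$\Lambda$.

\smallskip\noindent
\textbf{Step 2: Two scales dominate the Hessian.}
Fix $(u,y)$ and put
\[
b_j\eqdef\Lambda^{2j}\big(e^{-\sqrt2\Lambda^j(1-y)}
+e^{-\sqrt2\Lambda^j(1+y)}\big),\qquad b\eqdef\sum_{j\ge0}b_j .
\]
Let $J\ge0$ be the largest integer with $\Lambda^J(1-|y|)\le1$. Then
$b\ge b_J\ge e^{-\sqrt2}\Lambda^{2J}$. Since
$\Lambda^{J+l}(1-|y|)>\Lambda^{l-1}$, we also have
\begin{equation}
\label{eq:tails}
\sum_{j\notin\{J,J+1\}}b_j\le2\Lambda^{2J}
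\Big(\sum_{l\ge1}\Lambda^{-2l}
+\sum_{l\ge2}\Lambda^{2l}e^{-\sqrt2\Lambda^{l-1}}\Big)=o(1)\,b
\end{equation}
as $\Lambda\to\infty$, uniformly in $(u,y)$.

\smallskip\noindent
\textbf{Step 3: A negative eigenvalue.}
Let $W^0$ be the series~\eqref{eq:series} with $g_0$ and $g_1$ replaced by zero.
It is harmonic in $(u,y)$, because $\Delta a_i=-2a_i$. The $u$-block of
$\nabla^2\ip{r}{W^0}$ is
\[
\sum_{j\ge0}b_j\,\nabla^2\ip{r}{a_j}(\Lambda^ju).
\]
The indices $J$ and $J+1$ have opposite parity. By
Proposition~\ref{prop:waves}(i) and~\eqref{eq:tails}, this block has norm at
least $c_0b/2$ once $\Lambda$ is large. The full Hessian is then a traceless
symmetric matrix of size $k+1$ and norm at least $c_0b/2$. So it has an
eigenvalue at most $-c_0b/(2k)$. By Proposition~\ref{prop:waves}(ii), the
Hessian of $\ip{r}{W-W^0}$ has norm at most $c_0b/(4k)$. Therefore
\[
\lambda_{\min}\big(\nabla^2\ip{r}{W}\big)\le-\frac{c_0b}{4k}
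\le-\frac{c_0e^{-\sqrt2}}{4k}\,\Lambda^{2J}.
\]
On the other hand,
\[
\|DW\|\le2C\Lambda^J\Big(\sum_{l\ge0}\Lambda^{-l}
+\sum_{l\ge1}\Lambda^le^{-\sqrt2\Lambda^{l-1}}\Big).
\]
These two bounds prove (i), with $c_1$ depending on $\Lambda$.

\smallskip\noindent
\textbf{Step 4: One wave dominates on a slab.}
On a scale-$j$ slab, one term of~\eqref{eq:series} equals $A_j(v,s)$. The other
term with index $j$ is evaluated at height $\Lambda^j(1+|y|)\ge\Lambda$. The
terms with index $j+l$, for $l\ge1$, are evaluated at heights at least
$\Lambda^l/2$. Hence
\[
\|D_{v,s}W-DA_j\|\le C\Big(2\sum_{l\ge1}\Lambda^{-l}+e^{-\sqrt2\Lambda}
+2\sum_{l\ge1}\Lambda^le^{-\Lambda^l/\sqrt2}\Big).
\]
The right side tends to zero as $\Lambda\to\infty$, while $\eta$ does not depend
on $\Lambda$. This proves (ii).
\end{proof}

\subsection{Convergence of the Lacunary Model}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
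\textbf{Step 0: Setup.}
Fix $\Lambda$ as in Proposition~\ref{prop:series}. By part (ii) of that
proposition, there is a $K$ with $\|D_{v,s}W\|\le K$ on the slabs of every
scale. Choose $\varepsilon>0$ so that
\begin{equation}
\label{eq:eps}
\varepsilon\le c_1\gamma
\qquad\text{and}\qquad
K\big(e^{\varepsilon K/\gamma}-1\big)\le\eta/2 .
\end{equation}
None of these choices depends on the task.

Now fix a task $(f,\mathcal D)$. For $w\in\R^d$ put
$q_w(x)\eqdef\sigma(\chi_f(x)\ip{w}{\phi(x)})$ and
\[
\Phi(w)\eqdef-\sum_x\mathcal D(x)\log q_w(x),\qquad
E(w)\eqdef\sum_x\mathcal D(x)\big(1-q_w(x)\big)>0 .
\]
Then $L=\Phi(\varepsilon W)$, and
\[
\nabla\Phi=-\sum_x\mathcal D\,(1-q_w)\,\chi_f\,\phi,\qquad
\nabla^2\Phi=\sum_x\mathcal D\,q_w(1-q_w)\,\phi\phi^\top .
\]
Pairing $\nabla\Phi$ with $w_f$ and using~\eqref{eq:margin}, we get
\begin{equation}
\label{eq:selfbound}
|\nabla\Phi|\ge\gamma E>0,\qquad\|\nabla^2\Phi\|\le E\le|\nabla\Phi|/\gamma .
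\end{equation}
Gr\"onwall's inequality along a segment then gives
\begin{equation}
\label{eq:gronwall}
|\nabla\Phi(w)-\nabla\Phi(w_0)|
\le\big(e^{|w-w_0|/\gamma}-1\big)\,|\nabla\Phi(w_0)| .
\end{equation}
By Cauchy--Schwarz, a trajectory has length at most $\sqrt{\tau L(\theta(0))}$
up to time $\tau$. So it exists for all time.

\smallskip\noindent
\textbf{Step 1: All critical points are strict saddles.}
At a given point, let $r$ be the value of $\nabla\Phi/|\nabla\Phi|$. In the
coordinates $(u,y)$,
\[
\nabla^2L=\varepsilon|\nabla\Phi|\,\nabla^2\ip{r}{W}
+\varepsilon^2DW^\top\,\nabla^2\Phi\,DW .
\]
By Proposition~\ref{prop:series}(i), \eqref{eq:selfbound} and~\eqref{eq:eps},
\[
\lambda_{\min}(\nabla^2L)\le\varepsilon|\nabla\Phi|
\Big(-c_1\big(1+\|DW\|^2\big)+\frac{\varepsilon}{\gamma}\|DW\|^2\Big)<0 .
\]
At a critical point, the Hessians in the coordinates $(u,y)$ and $(u,t)$ are
congruent. This proves (i).

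\smallskip\noindent
\textbf{Step 2: Trajectories with bounded $t$.}
By periodicity and (F2), such a trajectory converges to a critical point, which
is a strict saddle. The time-one map of the flow has everywhere invertible
differential. At a strict saddle this differential is $\exp(-\nabla^2L)$, which
has an eigenvalue greater than $1$. By (F3), the initial points of these
trajectories form a null set. For (ii) and (iii), it remains to show that
$L\to0$ whenever $t$ is unbounded.

\smallskip\noindent
\textbf{Step 3: Progress at one scale.}
Suppose that $t$ is unbounded. For every large $j$, the trajectory passes
through a point with scale-$j$ coordinates $(v_0,1)$ for some $v_0$. It later
reaches the boundary of the corresponding box $Q$. Consider the path up to the
first such time. Let $w_j$ be the value of $\varepsilon W$ at $(v_0,1)$, and put
\[
r\eqdef\frac{\nabla\Phi(w_j)}{|\nabla\Phi(w_j)|},\qquad
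G\eqdef\frac{L}{\varepsilon|\nabla\Phi(w_j)|}.
\]
On $Q$ we have $|\varepsilon W-w_j|\le\varepsilon K$ and
$\nabla G=(D_{v,s}W)^\top\nabla\Phi(\varepsilon W)/|\nabla\Phi(w_j)|$.
By~\eqref{eq:gronwall}, Proposition~\ref{prop:series}(ii) and~\eqref{eq:eps},
\[
|\nabla G-\nabla\ip{r}{A_j}|
\le K\big(e^{\varepsilon K/\gamma}-1\big)+\eta/2\le\eta .
\]

We next verify~\eqref{eq:descent}. On the slab,
$|ds/dt|=s(1+|y|)\in[\frac12,3]$ and $\nabla_uL=\Lambda^j\nabla_vL$. Thus
$|\nabla_\theta L|\ge\frac12|\nabla_{v,s}L|$ and
$|\dot s|\le3|\nabla_\theta L|$. It follows that
\[
-\dot L=|\nabla_\theta L|^2\ge\tfrac16|\nabla_{v,s}L|\,|\dot s|
\qquad\text{and}\qquad
-\dot L\ge|\nabla_uL|\,|\dot u|=|\nabla_vL|\,|\dot v| .
\]
By Proposition~\ref{prop:progress}, the loss drops by at least
$\eta\varepsilon|\nabla\Phi(w_j)|$ on this path.

\smallskip\noindent
\textbf{Step 4: Summing over scales.}
Suppose that $L$ decreases to a limit $L_\infty>0$. At every time, some $x$ in
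the support of $\mathcal D$ has $-\log q_\theta(x)\ge L_\infty$. Let
$\mathcal D_{\min}$ be the least positive weight of $\mathcal D$.
By~\eqref{eq:selfbound},
\[
|\nabla\Phi(w_j)|\ge\gamma\,\mathcal D_{\min}\big(1-e^{-L_\infty}\big)
\qquad\text{for all large }j .
\]
Slabs of different scales are disjoint, since $\Lambda\ge4$. So Step 3 gives
infinitely many disjoint time intervals, on each of which $L$ drops by a fixed
positive amount. This contradicts $L\ge0$, and hence $L\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d=\rk(\F)$. By Theorem~\ref{thm:traps}, a model that trains reliably has
$P(P+3)/2\ge d$, and so $(P+\frac32)^2>2d$. Theorem~\ref{thm:upper} gives the
upper bound with a real-analytic model on $\R^P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:juntas}]
The sign matrix of $N$ distinct parities has orthogonal rows of norm $2^{B/2}$.
By (F1), its sign-rank is at least $\sqrt N$. With Theorem~\ref{thm:main}, this
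gives (ii) and the lower bound in (i). If $f$ is an $S$-junta, then $\chi_f$ is
a multilinear polynomial of degree at most $S$. So the $S$-juntas have sign-rank
at most $V$, which gives the upper bound in (i). The asymptotics follow from
$(B/S)^S\le V\le(B+1)^S$.

For (iii), vectors $\phi(x)$ realize every sign pattern exactly when they are
linearly independent. The sign-rank is therefore $2^B$.

For (iv), the first paragraph shows that $\mathcal H(\theta^\star)$ contains at
most $n(P)^2$ parities. The probability of error on a uniform input is
$\frac12-\frac12\mathbb E_x[\chi_f(x)(2p_{\theta^\star}(x)-1)]$. By Parseval's
identity, it is below $\frac12-\delta$ for at most $1/(4\delta^2)$ parities.
\end{proof}

\subsection{Convergence of the Harmonic Sampler}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Split each level-$j$ arc into pairs of adjacent level-$(j+1)$ arcs. On each
pair, $m_\infty-m_j$ has mean zero and $\ell^1$ norm at most $2$, while
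$H_\theta$ varies by at most $4^{-j}/2$. Hence
$\|\int H_\theta\,(m_\infty-m_j)\,d\zeta\|_1\le4^{-j}$.

Let $I$ be the level-$j$ arc containing $\theta/|\theta|$. The distance
$|\zeta-\theta|$ increases with the angle between $\zeta$ and $\theta$, so it is
at least $\rho_j$ for $\zeta\notin I$. For such $\zeta$ we get
$H_\theta(\zeta)\le2h_j/\rho_j^2=4^{-j}/2$. The kernel has integral one and
$m_j$ is constant on $I$. Therefore
$\|\int H_\theta\,m_j\,d\zeta-m_j(\theta/|\theta|)\|_1\le4^{-j}$. Adding the two
estimates proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume that $c$ is not constant. After rescaling time, we may also assume
that $\max_i|c_i|\le1$. The function $L\eqdef\ip{c}{\mu}$ is harmonic. It is not
constant, because $\ip{c}{m_j}$ is not constant when
$c_{\alpha_j}\ne c_{\beta_j}$. Write $L=\operatorname{Re}F$ with $F$ holomorphic
on $\Disc$. Then $\operatorname{Im}F$ is constant along trajectories, and the
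critical points of $L$ are the countably many zeros of $F'$.

\smallskip\noindent
\textbf{Step 1: Almost every trajectory approaches the circle.}
The non-critical points are covered by countably many compact sets, each of
which $F$ maps conformally onto a closed axis-parallel rectangle. Fix one such
set $U$, and let $\mathcal I$ be the range of $\operatorname{Im}F$ on it. For
$\xi\in\mathcal I$, let $\Gamma_\xi$ be the forward trajectory from the point of
$U$ that is mapped to height $\xi$ on the right edge of the rectangle. These
trajectories are disjoint and cover $U$. It suffices to prove the claim for
almost every $\xi$.

If $|\theta(\tau)|$ does not tend to $1$ along $\Gamma_\xi$, then $\Gamma_\xi$
exists for all time and accumulates at a critical point in $\Disc$. At that
point $\operatorname{Im}F=\xi$. This happens for only countably many $\xi$.

\smallskip\noindent
\textbf{Step 2: Almost every trajectory avoids the ends of the arcs.}
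The map $F$ is injective on $\bigcup_\xi\Gamma_\xi$. In the coordinates
$(L,\xi)$, the length element along a trajectory is $|dL|/|F'|$ and the area
element is $dL\,d\xi/|F'|^2$. Since $|L|\le1$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:lengtharea}
\int_{\mathcal I}\Big(\int_{\Gamma_\xi}\psi\,|d\theta|\Big)^2d\xi
\le2\int_{\Disc}\psi^2\,dA
\end{equation}
for every Borel function $\psi\ge0$. We apply this to
\[
\psi_j(\theta)\eqdef\frac{2}{\log(1/\rho_j)}\sum_{\zeta\in Z_j}
\frac{\mathbf 1\{\rho_j<|\theta-\zeta|<\sqrt{\rho_j}\}}{|\theta-\zeta|}.
\]
By the triangle inequality in $L^2$,
\[
\int_{\Disc}\psi_j^2\,dA\le\frac{4\pi N_j^2}{\log(1/\rho_j)}=4\pi\,2^{-j}.
\]
For large $j$, the set $U$ is farther than $\sqrt{\rho_j}$ from the circle. If
$\Gamma_\xi$ then comes within distance $\rho_j$ of $Z_j$, it crosses one of the
annuli in the definition of $\psi_j$, and so
$\int_{\Gamma_\xi}\psi_j\,|d\theta|\ge1$. By~\eqref{eq:lengtharea}, such $\xi$
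form a set of measure at most $8\pi\,2^{-j}$. By the Borel--Cantelli lemma,
almost every $\Gamma_\xi$ stays farther than $\rho_j$ from $Z_j$ for all large
$j$.

\smallskip\noindent
\textbf{Step 3: The cheaper circuit wins every late round.}
Fix a trajectory with the properties from Steps 1 and 2. For large $j$, let
$\tau_j$ be the last time at which $|\theta|=1-h_j$. These times increase with
$j$. From time $\tau_j$ on, the trajectory cannot meet a radius ending in $Z_j$,
because $h_j<\rho_j$. So $\theta/|\theta|$ stays in a single level-$j$ arc
$I_j$, and $I_j\subset I_{j-1}$.

Let $\pi_j$ be the value of $m_j$ on $I_j$. Proposition~\ref{prop:track} gives
$|L(\theta(\tau_j))-\ip{c}{\pi_j}|\le2\cdot4^{-j}$. Since $L$ decreases along
the trajectory,
\begin{equation}
\label{eq:almostmonotone}
\ip{c}{\pi_j-\pi_{j-1}}\le10\cdot4^{-j}\qquad\text{for all large }j .
\end{equation}
By~\eqref{eq:martingale}, a round at most halves any coordinate. Hence $\pi_j$
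arises from $\pi_{j-1}$ by moving mass at least $2^{-j}/M$ between $\alpha_j$
and $\beta_j$. If $c_{\alpha_j}\ne c_{\beta_j}$ and $j$ is large,
then~\eqref{eq:almostmonotone} forces this mass to move to the index of smaller
cost.

\smallskip\noindent
\textbf{Step 4: All mass reaches the optimal circuits.}
Let $O$ be the set of indices minimizing $c_i$. By Step 3, the mass $\pi_j(O)$
is eventually nondecreasing, so it has a limit $\kappa\in(0,1]$. Suppose that
$\kappa<1$. At the start of any sufficiently late block of $\binom M2$ rounds,
some index in $O$ has mass at least $\kappa/(2M)$, and some index outside $O$
has mass at least $(1-\kappa)/M$. These two indices meet during the block, and
$O$ then gains mass at least
\[
2^{-\binom M2}\min\{\kappa/2,\,1-\kappa\}/M .
\]
This cannot happen in every block, so $\kappa=1$. Thus
$L(\theta(\tau_j))\to\min_ic_i$, and the first claim follows because $L$ is
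monotone along the trajectory.

\smallskip\noindent
\textbf{Step 5: The value of $\Perr$.}
Take a list containing a circuit for each $f\in\F$ and for both constant
functions. Its harmonic sampler has mean in $(0,1)$. For any task in $\F$, the
sampled error equals $\ip{c}{\mu}$, where $c_i$ is the error of $C_i$ and
$\min_ic_i=0$. Hence $\Perr(\F)\le2$.

Finally, suppose that a one-parameter model trains reliably on three distinct
targets. With $\mathcal D$ uniform, some initialization succeeds for all three.
Each of the three trajectories is monotone, and the loss is positive on
$\Theta$. So each trajectory tends to one of the two ends of the component of
$\Theta$ containing this initialization, and $p_\theta$ tends to its target at
that end. Two distinct targets must then share an end, which is impossible.
\end{proof}

\section{Additional Related Work}
\label{s:Related}

\paragraph{Gradient flow on models with few parameters.}
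The closest work is that of Yarotsky~\cite{yarotsky}, who also optimizes over
all smooth models. He considers the square loss and a fixed initial point. He
shows that two parameters can learn a $1-\epsilon$ fraction of targets under a
given prior, and that some targets are unlearnable whenever there are fewer
parameters than target dimensions. We require success on every target and input
distribution from almost every initial point, and the threshold becomes
$\sqrt{2d}$. The idea of letting one parameter select a stage in an infinite
hierarchy is already present in his construction.

\paragraph{Spurious local minima.}
Choosing the data to control the first two derivatives of the loss at a given
point is a known device for particular networks~\cite{liang,ding}. The count
$P(P+3)/2$ is the one in Kuiper's dimension bound for tight
immersions~\cite{kuiper}. Theorem~\ref{thm:traps} combines these ideas with
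convex separation, which keeps the labels correct and brings in sign-rank.
Venturi, Bandeira and Bruna~\cite{venturi} relate spurious valleys of two-layer
networks to the dimension of their function space. Furman et al.~\cite{furman}
show that, for uniform inputs and realizable targets, every minimum-norm local
minimum of a tree tensor network is global. A square-root threshold also occurs
in the Burer--Monteiro method~\cite{boumal}, but there it bounds the rank of a
factor rather than the total number of parameters.

\paragraph{Learning beyond sign-rank.}
Suitably initialized networks can emulate general learning
algorithms~\cite{abbe}. Feldman, Kamath and Srebro~\cite{fks} asked whether
distribution-free learning by gradient methods on ordinary networks forces small
sign-rank, and separations were found in~\cite{barzilai,chen}.
Theorem~\ref{thm:main} shows that the implication does hold, with a sharp
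quadratic relation, under the stronger requirement of
Definition~\ref{def:reliable}. Ghoukasian and Kratsios~\cite{gk} obtain
guarantees for certifiable models by another route: they learn a circuit from a
partial truth table and then compile it into a network.

\paragraph{Analytic tools.}
Our lacunary series is inspired by the Bloch functions of Ramey and
Ullrich~\cite{ramey}, whose derivatives are jointly large everywhere.
Inequality~\eqref{eq:lengtharea} is the classical length--area method, used much
as in the proof of the Gross star theorem; see~\cite{nevanlinna}.

\end{document}
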